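# A sequential method for quasiconcave functions that attain their maxima on edges or low-dimensional faces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simplex-like procedures for fractional programs rely on the maximum being attained on an edge of every polytope. We characterize the continuous, semistrictly quasiconcave functions without unconstrained maximum points that have this property, and we do the same for faces of any dimension $k$. On a half-space such functions depend on at most $k+2$ linear forms, but on other domains they may depend on all the variables.

We then prove that the face property alone yields a fast method. Suppose that a continuous quasiconcave objective has the property, and that the feasible set lies in a known convex set of diameter at most one whose $\delta$-neighbourhood is in the domain. Then $\mathrm{poly}(k,1/\delta)\log(1/\varepsilon)$ linear programs over the feasible set suffice to come within distance $\varepsilon$ of the optimal upper level set. Only linear programs are counted. The bound does not depend on the number of variables or constraints. For twice continuously differentiable pseudoconcave objectives without critical points, with $k$ nonzero level curvatures at some interior point of the known set, deterministic methods need order $k\log(1/\varepsilon)$ linear programs.

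**Key words:** Fractional programming, generalized concavity, simplex-like methods, oracle complexity.

**2020 Mathematics Subject Classification** 90C32, 26B25, 90C60, 52A20

## 1 Introduction

Martos [14] asked how far adjacent vertex methods reach in nonlinear programming, and answered in terms of quasimonotone functions. Many fractional programs fall outside his class and are nevertheless solved by pivoting. Carosi and Martein [3] show that the sum of a linear and a linear fractional function attains its maximum on an edge. They also show that it depends on at most two linear forms when it is pseudoconcave on its half-space, and that a parametric simplex procedure then solves the problem. Other objectives given by a formula in a few linear forms are treated in [12].

In these works the edge property and the algorithm both come from the formula. We ask the converse questions. Which generalized concave objectives have the edge property? Does the property itself, with no formula, allow the problem to be solved by few linear programs?

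The general theory of methods based on linear programs does not answer the second question.

- Cutting plane methods use a number of linear programs that grows with the number $n$ of variables [8].
- Frank–Wolfe methods need order $\min(n,1/\varepsilon)$ steps in the worst case [11].
- The linearly convergent variants in [13] require smoothness and strong concavity, and their rate depends on the shape of the polytope.
- The closest result that we know is due to Garber [7]. For smooth concave objectives with quadratic growth, he obtains an eventual linear rate governed by the dimension of the optimal face. He assumes strict complementarity, and shows that a low-dimensional optimal face in a single instance is not enough.

We call *face number* of $f$ the least $k$ such that $f$ attains its maximum over every polytope in its domain on a face of dimension at most $k$. Section 2 characterizes the face number of semistrictly quasiconcave functions without unconstrained maximum points; $k=0$ is the case studied by Martos. Section 3 shows that on a half-space the edge property forces dependence on at most three linear forms, whereas on an orthant it forces no reduction at all.

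The main result is Theorem 4.2. A continuous quasiconcave function with face number $k$ can be maximized to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ linear programs. The constant is polynomial in $k$ and in the inverse of the relative distance to the boundary of the domain, and it depends on nothing else. Theorem 4.3 shows that, for smooth pseudoconcave functions without critical points, deterministic methods cannot improve the dependence on $\varepsilon$ or avoid a dependence on $k$.

## 2 On the face number of a quasiconcave function

Throughout, $U\subseteq\mathbb R^n$ is open and convex, and $f:U\to\mathbb R$ is continuous and quasiconcave. The upper level sets
$$C_\lambda=\{x\in U:f(x)\ge\lambda\}$$
are therefore convex and closed in $U$. We fix an arbitrary norm $\|\cdot\|$, with closed unit ball $B$ and dual norm $\|\cdot\|_*$. The face number of $f$ is denoted by $\kappa(f)$, and $k$ is always an integer with $0\le k<n$.

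The function $f$ is *semistrictly quasiconcave* if $f(x)<f(y)$ implies $f(z)>f(x)$ for every $z$ strictly between $x$ and $y$. This is the standard form of the local-global property: local maxima on convex sets are global. Pseudoconcave functions have it [2].

**Lemma 2.1** *We have $\kappa(f)\le k$ if and only if no affine subspace of dimension $k+1$ meets an upper level set in a nonempty compact set.*

**Proof** Suppose that $\Pi\cap C_\lambda$ is nonempty and compact, with $\dim\Pi=k+1$. This set lies in the relative interior of a $(k+1)$-dimensional polytope contained in $\Pi\cap U$. The proper faces of that polytope miss $C_\lambda$, so $\kappa(f)>k$.

Conversely, let $\kappa(f)>k$. There is a polytope, with maximum value $\lambda$, on which a face $G$ of least dimension meeting $C_\lambda$ has $\dim G\ge k+1$. The convex set $C_\lambda$ misses the relative boundary of $G$. Hence $C_\lambda\cap\operatorname{aff}G=C_\lambda\cap G$, which is compact. Take for $\Pi$ any $(k+1)$-dimensional affine subspace of $\operatorname{aff}G$ through a point of this set. □

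The next theorem is the basis of the method. Qualitative relatives of it are classical [1, 10]. What we need is a radius that is independent of $n$, of $f$ and of the point. The proof adapts the maximal determinant argument used to compare widths of convex sets [15].

**Theorem 2.1** *Let $\kappa(f)\le k$ and $x+RB\subset U$, with $R>0$. There is a subspace $W$ of dimension $n-k-1$ such that*
$$f(x+w)\ge f(x)\quad\text{for all } w\in W \text{ with } \|w\|\le\rho:=\frac{R}{2(k+1)(k+2)}.$$

**Proof** Put $m=k+1$. The case $m=n$ is trivial, so let $m<n$. We may assume $x=0$. Let $C=C_{f(0)}$ and
$$C^\circ=\{a:a^Ty\le1\ \text{ for all } y\in C\}.$$
By the bipolar theorem, a point $y\in U$ belongs to $C$ if and only if $a^Ty\le1$ for all $a\in C^\circ$. We therefore seek a subspace $W$ of dimension $n-m$ with
$$a^Tw\le1\quad\text{for all } w\in W\cap\rho B \tag{2.1}$$
and all $a\in C^\circ$. For fixed $a$, condition (2.1) defines a closed subset of the compact space of such subspaces. So it suffices to satisfy it for the elements of a finite set $A\subset C^\circ$.

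If $A$ spans a space of dimension at most $m$, take $W$ orthogonal to $A$. Otherwise define
$$M_j=\max\left\{\left|\det(a_i^Tu_l)_{i,l=1}^j\right|:\ a_i\in A,\ u_l\in B\right\}.$$
Both $M_m$ and $M_{m+1}$ are positive. Put $\theta=M_m/M_{m+1}$.

Choose $a_1,\dots,a_m,u_1,\dots,u_m$ attaining $M_m$, and let $W=\{w:a_i^Tw=0,\ i=1,\dots,m\}$. Bordering the matrix with $a\in A$ and $w\in W\cap B$ gives $|a^Tw|M_m\le M_{m+1}$. Thus $|a^Tw|\le1$ on $W\cap\theta B$. It remains to prove $\theta\ge\rho$.

Now choose $a_1,\dots,a_{m+1},u_1,\dots,u_{m+1}$ attaining $M_{m+1}$. By Cramer's rule, the entries of the inverse of $(a_i^Tu_l)$ are at most $\theta$ in absolute value. The subspace
$$\Pi=\Big\{y\in\operatorname{span}(u_1,\dots,u_{m+1}):\ \sum_i a_i^Ty=0\Big\}$$
has dimension $m$. For $y\in\Pi\cap C$, the $m+1$ numbers $a_i^Ty$ are at most 1 and have sum zero, so $\sum_i|a_i^Ty|\le2m$. Each coordinate of $y$ in the basis $(u_l)$ is then at most $2m\theta$ in absolute value, whence $\|y\|\le2m(m+1)\theta$.

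If $\theta<\rho$, it follows that $\Pi\cap C\subset RB\subset U$. Then $\Pi\cap C$ is compact and contains $0$, contrary to Lemma 2.1. □

**Theorem 2.2** *Let $f$ be semistrictly quasiconcave and have no maximum point in $U$. Then $\kappa(f)\le k$ if and only if every point of $U$ is the centre of an $(n-k-1)$-dimensional ball on which $f$ is constant.*

**Proof** Let $\kappa(f)\le k$ and take the ball of Theorem 2.1. Suppose that $f(x+w)>f(x)$ at one of its points. Then $f(x-w)>f(x)$ would contradict quasiconcavity, and $f(x-w)=f(x)$ would contradict semistrict quasiconcavity. Hence $f$ is constant on the ball.

The converse is a dimension count in the manner of [5]. Let $S\subset U$ be a polytope, and let $x$ be an extreme point of the compact convex set of maximum points of $f$ on $S$. Let $G$ be the face of $S$ having $x$ in its relative interior.

The set $\{y\in U:f(y)>f(x)\}$ is nonempty, open, convex and disjoint from $S$. Separate it from $S$ by a hyperplane. By semistrict quasiconcavity its closure contains $C_{f(x)}$, so the hyperplane separates $S$ from $C_{f(x)}$ and passes through $x$. The hyperplane therefore contains both $G$ and the ball centred at $x$.

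If $\dim G\ge k+1$, the dimensions of $G$ and of the ball add up to at least $n$. The two sets then share a segment centred at $x$. This segment consists of maximum points, contrary to the choice of $x$. □

**Remark 2.1** The absence of maximum points is needed for sufficiency. The function $-x_1^2-x_2^2$ on $\mathbb R^3$ is constant along a line through each point, but its face number is 2. Theorems 2.1, 3.1, 4.1 and 4.2 do not use this assumption.

For a function of class $C^2$, let $Q_x$ be the restriction of the quadratic form $\nabla^2f(x)$ to $\{u:\nabla f(x)^Tu=0\}$. A $C^2$ function without critical points on $U$ is pseudoconcave if and only if every $Q_x$ is negative semidefinite [2, 4]. The rank of $Q_x$ is the number of nonzero principal curvatures of the level surface at $x$.

**Theorem 2.3** *Let $f$ be of class $C^2$, pseudoconcave and without critical points. Then*
$$\kappa(f)=\max_{x\in U}\operatorname{rank}Q_x.$$

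**Proof** If $\kappa(f)\le k$, Theorem 2.2 shows that the semidefinite form $Q_x$ vanishes on a subspace of dimension $n-k-1$. Its rank is thus at most $k$.

Suppose now that $\kappa(f)>k$, and take $\Pi$ from Lemma 2.1. Then $f$ has a maximum $\lambda$ on $\Pi\cap U$, attained on a compact set $M$. Choose $x\in M$ and put $v=\nabla f(x)$. The vector $v$ is orthogonal to $\Pi$, and $v^T(y-x)\ge0$ on $C_\lambda$. Every point of $M$ therefore minimizes $v^Ty$ on $C_\lambda$, so the gradient there is a positive multiple of $v$.

By the implicit function theorem, on a compact neighbourhood $A$ of $M$ in $\Pi$ there is a $C^2$ function $\psi$, vanishing on $M$, such that
$$f(y+\psi(y)v)=\lambda,\qquad v^T\nabla f(y+\psi(y)v)>0. \tag{2.2}$$
We have $\psi\ge0$, with equality only on $M$. For small $\eta>0$, the function $\psi(y)-\eta\|y-x\|_2^2$ thus attains its minimum over $A$ at an interior point, where $\nabla^2\psi$ is positive definite. Differentiating (2.2) twice shows that $\nabla^2f$ is negative definite on the $(k+1)$-dimensional tangent space of the graph at the corresponding point. So $Q$ has rank at least $k+1$ there. □

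## 3 Face number and rank

The *rank* of $f$ is the least number of linear forms in terms of which $f$ can be written. Let $L_U=\{w:U+\mathbb Rw=U\}$.

**Theorem 3.1** *If $\kappa(f)\le k$, the rank of $f$ is at most $n-\dim L_U+k+1$. In particular, it is at most $k+1$ if $U=\mathbb R^n$, and at most $k+2$ if $U$ is a half-space.*

**Proof** We may assume $l=\dim L_U\ge k+1$. For each value $\lambda$ of $f$, put
$$L_\lambda=\{w\in L_U:C_\lambda+\mathbb Rw=C_\lambda\}.$$
A closed convex set that contains a line is invariant along it, and $C_\lambda=U\cap\operatorname{cl}C_\lambda$. Hence $w\in L_U$ belongs to $L_\lambda$ as soon as $C_\lambda$ contains one line with direction $w$. It follows that the subspaces $L_\lambda$ are nested.

Given $x\in U$, apply Theorem 2.1 to the restriction of $f$ to $x+L_U$. Let $R\to\infty$ and take a limit of the subspaces obtained. This gives $\dim L_{f(x)}\ge l-k-1$. The smallest of the $L_\lambda$ therefore has dimension at least $l-k-1$, and $f$ is invariant along it. □

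We can now describe all objectives of the kind considered on the domain used in [3].

**Corollary 3.1** *Let $U=\{x:d^Tx+d_0>0\}$ with $d\ne0$ and $n\ge k+2$. Let $f$ be semistrictly quasiconcave without maximum points. Then $\kappa(f)\le k$ if and only if*
$$f(x)=g(Tx,\ d^Tx+d_0),$$
*where $x\mapsto(Tx,d^Tx)$ is a linear map onto $\mathbb R^{k+2}$ and $g$ is a function on $\mathbb R^{k+1}\times(0,\infty)$ whose upper level sets have no extreme points.*

**Proof** Let $\kappa(f)\le k$. The proof of Theorem 3.1 gives the representation. Up to affine coordinates $g$ is a restriction of $f$, so $\kappa(g)\le k$. Theorem 2.1 in dimension $k+2$ shows that its upper level sets have no extreme points.

Conversely, if there are no extreme points, every point is the midpoint of a segment contained in its upper level set. As in Theorem 2.2, $g$ is constant on that segment. The preimage of the segment has dimension $n-k-1$, and Theorem 2.2 applies. □

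**Example 3.1** *(The bound $k+2$ is attained.)* Let $h,c_1,\dots,c_k,d$ be linearly independent, with $k\ge1$. On the half-space $d^Tx+d_0>0$ consider the concave function
$$f(x)=h^Tx-\frac{\sum_{i=1}^k(c_i^Tx)^2}{d^Tx+d_0}.$$
With $s_i=c_i^Tx/(d^Tx+d_0)$, its gradient is $h-2\sum_i s_ic_i+(\sum_i s_i^2)d$. These vectors are nonzero and span a space of dimension $k+2$. The Hessian is a multiple of $\sum_i(c_i-s_id)(c_i-s_id)^T$. So $f$ has rank $k+2$, and $\kappa(f)\le k$ by Theorem 2.3.

**Example 3.2** *(Edge property with rank $n$.)* Let $\ell_1,\dots,\ell_n$ be nonnegative coercive convex functions on $\mathbb R^k$ with no common zero. Let $d\ge0$ and $d_0>0$. On the open positive orthant put
$$f(x)=\frac{\min_t\sum_i x_i\ell_i(t)}{d^Tx+d_0}.$$
This is a concave function divided by a positive affine one, so it is semistrictly quasiconcave. It has no maximum point, because $f(2x)>f(x)$.

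Let $t$ attain the minimum for $x$, and choose subgradients $g_i$ of $\ell_i$ at $t$ with $\sum_i x_ig_i=0$. Then $f(x+w)=f(x)$ whenever $x+w>0$ and
$$\sum_i w_ig_i=0,\qquad \sum_i w_i\ell_i(t)=f(x)\,d^Tw.$$
These are $k+1$ linear equations, so $\kappa(f)\le k$ by Theorem 2.2.

Take $k=1$, $\ell_i(t)=|t-i|$, $d=0$ and $d_0=1$. Where $x_j$ exceeds the sum of the other coordinates, the gradient is $(|j-i|)_{i=1}^n$. These $n$ vectors are linearly independent. Thus $f$ has the edge property and rank $n$.

## 4 Sequential methods

By Example 3.2, a problem with small face number need not have small rank. We show that it can nevertheless be solved through a short sequence of problems of small rank.

Let $K$ be a known compact convex set such that
$$\operatorname{diam}K\le1,\qquad K+\delta B\subset U,\qquad 0<\delta\le1. \tag{4.1}$$
The norm is arbitrary, so the first condition is a normalization. In Example 3.2, the box $K=[1,2]^n$ with the maximum norm allows $\delta=1/2$ for every $n$.

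Let $S\subseteq K$ be a nonempty polytope, or any nonempty compact convex set, and consider the problem
$$P:\quad \max f(x),\quad x\in S.$$
Let $L$ be its optimal value and $C=C_L$. An *$\varepsilon$-solution* is a point $p\in S$ at distance at most $\varepsilon$ from $C$. If $\varepsilon\le\delta$ and $f$ is $M$-Lipschitz on $K+\delta B$, such a point satisfies $f(p)\ge L-M\varepsilon$.

The set $S$ is accessed only through *linear programs*: given $a$, we receive a point $x(a)$ maximizing $a^Tx$ on $S$. We count these calls. Computations involving $f$, $K$ and the points already received are not counted.

### 4.1 The method

After each call, choose
$$y(a)\in\arg\max\{f(y):y\in K,\ a^Ty\le a^Tx(a)\},$$
and put $z(a)=x(a)-y(a)$. The set over which we maximize contains $S$, so $y(a)\in C$. Thus, without knowing $L$, we obtain
$$z(a)\in S-C,\qquad\|z(a)\|\le1,\qquad a^Tz(a)\ge0. \tag{4.2}$$

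Assume $\kappa(f)\le k$ and set
$$r=\frac{\delta}{4(k+1)(k+2)},\qquad \tau=\frac r{3+r},\qquad \Delta_j=\Big(1-\frac\tau2\Big)^j,\qquad\sigma_j=\frac{\delta\Delta_j}2.$$

The method keeps a feasible point $p_j$ and a point $q_j\in C$, and draws them together. It also keeps a growing compact convex set $D\subseteq S-C$. To *add* points to $D$ means to replace $D$ by the convex hull of the union. Every point of $D$ then has a known representation $x-y$ with $x\in S$ and $y\in C$.

**An algorithm for problem $P$**

**Step 0** Set $p_0=x(0)$, $q_0=y(0)$, $D=\{p_0-q_0\}$ and $j=0$.

**Step 1** If $\Delta_j\le\varepsilon$, STOP and return $p_j$. Otherwise choose a subspace $W_j$ of dimension $n-k-1$ such that $f\ge f(q_j)$ on $q_j+(W_j\cap rB)$. Put $E_j=W_j^\perp$. Add $p_j-q_j+(W_j\cap rB)$ to $D$.

**Step 2** If $\operatorname{dist}(D,W_j)\le\sigma_j$, GO TO Step 3. Otherwise let $a$ be the centroid of
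$$V=\{b\in E_j:\ \|b\|_*\le1,\ \ b^Tz\le0\ \text{ for all } z\in D\}.$$
Solve the linear program with objective $a$, add $z(a)$ to $D$, and repeat Step 2.

**Step 3** Choose a point of $D$, represented as $x-y$, such that $x-y=w+e$ with $w\in W_j$ and $\|e\|\le\sigma_j$. Set
$$p_{j+1}=(1-\tau)p_j+\tau x,\qquad q_{j+1}=(1-\tau)q_j+\tau(x-e).$$
Increase $j$ by one and GO TO Step 1.

Step 2 is the classical centre of gravity method (see [16]) in dimension $k+1$. Its termination is proved in Theorem 4.2.

**Theorem 4.1** *Assume $\kappa(f)\le k$ and (4.1). Throughout the algorithm $D\subseteq(S-C)\cap2B$, the subspaces $W_j$ exist, and*
$$p_j\in S,\qquad q_j\in C\cap\Big(K+\frac\delta2B\Big),\qquad\|p_j-q_j\|\le\Delta_j. \tag{4.3}$$
*For $0<\varepsilon<1$, at most $N=\lceil(2/\tau)\ln(1/\varepsilon)\rceil$ iterations therefore give an $\varepsilon$-solution.*

**Proof** The assertions hold after Step 0. Assume (4.3) for $j$. Then $q_j+(\delta/2)B\subset U$, so Theorem 2.1 provides $W_j$, and $q_j+(W_j\cap rB)\subseteq C$. The points added in Step 1 thus lie in $S-C$ and have norm at most $\Delta_j+r\le2$. Those added in Step 2 satisfy (4.2).

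In Step 3 we have $\|w\|\le2+\sigma_j\le3$. Since $x-e=y+w$ and $\tau=(1-\tau)r/3$,
$$q_{j+1}=(1-\tau)\Big(q_j+\frac r3w\Big)+\tau y.$$
This is a convex combination of two points of $C$. Both $q_j$ and $x-e$ lie in $K+(\delta/2)B$, hence so does $q_{j+1}$. Clearly $p_{j+1}\in S$. Finally,
$$\|p_{j+1}-q_{j+1}\|=\|(1-\tau)(p_j-q_j)+\tau e\|\le(1-\tau)\Delta_j+\frac\tau2\Delta_j=\Delta_{j+1}.\qquad\square$$

**Corollary 4.1** *Under the same assumptions, an $\varepsilon$-solution is obtained from one feasible point by solving at most $N$ problems over $S$ whose objectives are quasiconcave and of rank at most $k+1$.*

**Proof** Let $T_j:\mathbb R^n\to\mathbb R^{k+1}$ be linear with kernel $W_j$, and put
$$g_j(u)=\max\{f(y):y\in K,\ T_jy=u\}.$$
This function is quasiconcave and upper semicontinuous on $T_j(K)$, and $g_j(T_jx)\ge f(x)$ on $S$. Maximizing $g_j(T_jx)$ on $S$ gives $x\in S$ and $y\in C\cap K$ with $x-y\in W_j$. Omit Step 2 and use this pair in Step 3, with $e=0$. □

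**Remark 4.1** For $k=1$ and a polytope $S$, the set $T_j(S)$ is a polygon. Its boundary is traced by parametric linear programming, as in the procedure of [3]. So every continuous quasiconcave objective with the edge property reduces to $O(\delta^{-1}\log(1/\varepsilon))$ problems of rank two.

### 4.2 The number of linear programs

Restarting Step 2 in each iteration would lead to a bound of order $\log^2(1/\varepsilon)$. The point of the next proof is that the volume reduction achieved in one subspace carries over to the next, even though the subspaces differ.

**Theorem 4.2** *Let $f$ be continuous and quasiconcave with $\kappa(f)\le k$. Assume (4.1) and let $0<\varepsilon\le1/2$. For every nonempty compact convex $S\subseteq K$, the algorithm returns an $\varepsilon$-solution after*
$$O\left(\frac{(k+1)^3}{\delta}\,\log\frac{2(k+1)}{\delta}\,\log\frac1\varepsilon\right)$$
*linear programs over $S$. The implied constant is absolute.*

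**Proof** Put $m=k+1$. In each $E_j$, normalize volume so that the unit ball of $\|\cdot\|_*$ has volume 1. Number the calls made in Step 2 consecutively through the whole run. Let $v_i$ be the volume of the set $V$ used for call $i$.

Fix a call $i$. Write $D,V,E,W,p,q,\Delta,\sigma$ for the data just before it. The convex sets $D$ and $W+\sigma B$ are disjoint. A linear form separating them must vanish on $W$, so there is $a_*$ with
$$a_*\in E,\qquad\|a_*\|_*=1,\qquad a_*^Tz\le-\sigma\ \text{ for all } z\in D. \tag{4.4}$$

*a) A lower bound on the volume.* Since $D\subseteq2B$, the ball of $E$ with centre $a_*/2$ and radius $\sigma/4$ lies in $V$. As $\Delta>\varepsilon$, we obtain
$$v_i\ge(\delta\varepsilon/8)^m. \tag{4.5}$$

*b) Call $i+1$ belongs to the same iteration.* Then $z(a)\notin W$, so $b\mapsto b^Tz(a)$ is a nonzero linear form on $E$. By (4.2), the new constraint $b^Tz(a)\le0$ implies $b^Tz(a)\le a^Tz(a)$. Grünbaum's theorem [9] says that a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-\exp(-1)<2/3$ of its volume. Hence
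$$v_{i+1}\le\tfrac23v_i. \tag{4.6}$$

*c) Call $i+1$ belongs to a later iteration.* Let $V'$ be the set used for it, and put $\eta=\Delta/r$. Since $D$ only grows, every $b\in V'$ satisfies $b^Tz\le0$ on $D$. In particular this holds on $p-q+(W\cap rB)$, so
$$r\max_{w\in W\cap B}b^Tw\le-b^T(p-q)\le\Delta.$$
By the Hahn–Banach theorem there is $\bar b\in E$ with $\|b-\bar b\|_*\le\eta$.

Choose a maximal family $b_1,\dots,b_J\in V'$ with mutual distances greater than $4\eta$. The balls of radius $4\eta$ around them cover $V'$, so
$$v_{i+1}\le J(4\eta)^m.$$
The balls of $E$ with centres $\bar b_1,\dots,\bar b_J$ and radius $\eta$ are disjoint. Each point $b$ of these balls is within $2\eta$ of some $b_l$. Consequently $\|b\|_*\le1+2\eta$, and $b^Tz\le4\eta$ on $D$.

By (4.4), translation by $(4\eta/\sigma)a_*$ carries all these balls into $\Lambda V$, where
$$\Lambda=1+2\eta+\frac{4\eta}\sigma\le1+\frac2r+\frac8{r\delta}\le\frac{11}{r\delta}.$$
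Thus $J\eta^m\le\Lambda^mv_i$, and
$$v_{i+1}\le\Big(\frac{44}{r\delta}\Big)^mv_i. \tag{4.7}$$

Consider the first $T$ calls. Case c) occurs at most $N-1$ times, and $v_1\le1$. From (4.5)–(4.7),
$$\Big(\frac{\delta\varepsilon}8\Big)^m\le\Big(\frac23\Big)^{T-N}\Big(\frac{44}{r\delta}\Big)^{mN}.$$
It follows that
$$T\le N+3m\left(N\ln\frac{44}{r\delta}+\ln\frac8{\delta\varepsilon}\right).$$
In particular the algorithm terminates. Step 0 uses one further call, and $N=O(m^2\delta^{-1}\log(1/\varepsilon))$. Theorem 4.1 completes the proof. □

**Remark 4.2** The subspaces $W_j$ depend on $f$ and $q_j$ only. In Example 3.2 they come from the displayed equations. Under the assumptions of Theorem 2.3, $W_j$ is the kernel of $Q_{q_j}$ whenever this form has rank $k$. We make no claim on the cost of finding them for an arbitrary $f$.

### 4.3 A lower bound

The next result applies to each smooth objective separately. Its proof adapts the resisting oracle of Nemirovsky and Yudin [16] to a curved level surface.

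**Theorem 4.3** *Let $f$ be of class $C^2$, pseudoconcave and without critical points. Suppose that $Q_{x_0}$ has rank $k\ge1$ at an interior point $x_0$ of $K$. Consider a deterministic method that returns an $\varepsilon$-solution for every polytope $S\subseteq K$, whichever optimal solutions its linear programs return. In the worst case it solves at least*
$$\frac k{11}\log_2\frac1\varepsilon-O(1)$$
*linear programs, where the last term depends only on $f$, $K$ and the norm.*

**Proof** Choose a $k$-dimensional subspace on which $Q_{x_0}$ is negative definite. Let $\Pi$ be the affine subspace through $x_0$ spanned by it and by $\nabla f(x_0)$, with corresponding coordinates $(y,t)\in\mathbb R^k\times\mathbb R$. Near $x_0$, the level surface of $x_0$ in $\Pi$ is a graph $t=\psi(y)$, with $\nabla\psi(0)=0$ and $\nabla^2\psi(0)$ positive definite.

For $b$ near $0$, let $y(b)$ solve $\nabla\psi(y)=-b$, and put $c(b)=(y(b),\psi(y(b)))$. By the inverse function theorem there is $\Lambda>0$ with
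$$\|y(b)-y(b')\|_1\le\Lambda\|b-b'\|_\infty.$$
A positive multiple $\nu(b)$ of $\nabla f(c(b))$ acts on the directions of $\Pi$ as $(b,1)$. The vectors $\nu(b)$ are bounded, and
$$\nu(b)^T(x-c(b))\ge0\quad\text{for all } x\in C_{f(x_0)}. \tag{4.8}$$
Using (4.8) at both $b$ and $b'$ gives
$$0\le(b,1)^T(c(b')-c(b))\le\Lambda\|b-b'\|_\infty^2. \tag{4.9}$$

*The polytopes.* Fix a small $s_0>0$ and an integer $J\ge1$. Put $s_j=40^{-j}s_0$ and $\rho_j=90\Lambda s_j$. Given sign vectors $\xi_0,\dots,\xi_{J-1}\in\{-1,1\}^k$, define
$$b_0=0,\qquad b_{j+1}=b_j-2s_j\xi_j,\qquad c_j=c(b_j).$$
For $l>j$ we have
$$\|b_l-b_j\|_\infty+3s_l\le3s_j. \tag{4.10}$$
Let $e_1,\dots,e_k$ be the unit vectors of $\mathbb R^k$. For $j<J$, the *points of round $j$* are
$$c_j+\rho_j(\pm e_i,\ \mp b_{j,i}-3s_j),\qquad c_j+\rho_j(\xi_{j,i}e_i,\ -\xi_{j,i}b_{j,i}+s_j),\qquad i=1,\dots,k.$$
Let $S_1$ be the convex hull of the points of all rounds, and let $S_2=\operatorname{conv}(S_1\cup\{c_J\})$. If $s_0$ is small enough, both lie in $K$ for every $J$.

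Write the restriction of a linear objective to $\Pi$ as $a=(\beta,\alpha)$, and put $\gamma=\beta-\alpha b_j$. At the points $x$ of round $j$, the values of $a^T(x-c_j)$ are
$$\rho_j(\pm\gamma_i-3s_j\alpha),\qquad\rho_j(\xi_{j,i}\gamma_i+s_j\alpha). \tag{4.11}$$

*The answers.* Suppose that the method makes at most $kJ$ calls. Group them into rounds of $k$ calls, and fix the signs as the calls arrive. At a call of round $j$, choose $i$ with the largest $|\gamma_i|$ among the indices for which $\xi_{j,i}$ is still free. Fix $\xi_{j,i}$ so that $\xi_{j,i}\gamma_i=|\gamma_i|$. Return the best point $\hat x$ among those of rounds $0,\dots,j$ that are now determined. When the method stops, fix the remaining signs arbitrarily.

We claim that each answer is optimal on $S_2$, and hence on $S_1$. By the choice of $i$, the undetermined points of round $j$ are no better than $\hat x$. Put $\mu=\|\gamma\|_\infty+s_j|\alpha|$. By (4.11),
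$$a^T(\hat x-c_j)\ge\rho_j\max\{\|\gamma\|_\infty-3s_j\alpha,\ s_j\alpha\}\ge\frac{\rho_j\mu}5.$$
For $\alpha\le0$ the last inequality follows from the first term. For $\alpha>0$ it follows by averaging the two terms with weights $1/5$ and $4/5$.

Now let $x$ be a point of a round $l>j$, or let $x=c_J$ and $l=J$. By (4.10) and (4.11),
$$|a^T(x-c_l)|\le3\rho_l\mu\le\frac{3\rho_j\mu}{40}.$$
Writing $a=(\gamma,0)+\alpha(b_j,1)$ and using (4.9) and (4.10),
$$|a^T(c_l-c_j)|\le3\Lambda s_j\|\gamma\|_\infty+9\Lambda s_j^2|\alpha|\le\frac{\rho_j\mu}{10}.$$
Since $3/40+1/10<1/5$, the claim follows.

*The output.* The method returns the same point $p$ for $S_1$ and $S_2$. Correctness for $S_1$ requires $p\in S_1$. Since $f(c_J)=f(x_0)$, correctness for $S_2$ requires $p$ to be within $\varepsilon$ of $C_{f(x_0)}$.

Take $a=(b_J,1)$. In round $j$ we then have $\gamma=b_J-b_j$ and $\|\gamma+2s_j\xi_j\|_\infty\le2s_j/39$. By (4.9)–(4.11), every point $x$ of that round satisfies
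$$a^T(x-c_J)\le-\frac{37}{39}\rho_js_j+9\Lambda s_j^2\le-\frac{\rho_js_j}2\le-\frac{\rho_0s_0}2\,1600^{-J}.$$
By (4.8), the distance from $S_1$ to $C_{f(x_0)}$ is at least $\theta\,1600^{-J}$, with $\theta>0$ independent of $J$. Hence $\varepsilon\ge\theta\,1600^{-J}$.

If the method makes at most $T$ calls, take $J=\lfloor T/k\rfloor+1$. Since $1600<2^{11}$, we obtain $T\ge(k/11)\log_2(\theta/\varepsilon)-k$. □

## 5 Conclusion

For continuous quasiconcave objectives, attaining the maximum on an edge, or on a face of fixed dimension, is by itself enough for a fast sequential method. The property forces a large flat piece through every point of every upper level set. These pieces reduce the problem to logarithmically many problems of small rank, and to logarithmically many linear programs, whatever the number of variables. On a half-space the objective itself has small rank, and the edge property allows just one linear form more than in the pseudoconcave problems of [3].

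Three questions remain open. The upper and lower bounds agree in $\varepsilon$, but leave a gap between $k$ and $k^3\log k$. We do not know whether the factor $1/\delta$ is necessary. Finally, the bounds count linear programs only, and the total running time for classes of objectives given by formulas remains to be studied.
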